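# The Limits of Aggregate Statistics for Correcting Sampled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a survey caps the number of friends a respondent can name, degree statistics are enough to correct a linear spillover regression. We ask what must be known about the missing links when outcomes depend on friends' outcomes. Suppose treatment is randomised, and the researcher learns the count of every connected configuration with at most $k$ missing links. We show that the minimax error for the spillover effect has exact order $N^{-1/2}+\theta^k$, and give $\theta$ in closed form for directed and undirected networks. No fixed $k$ permits consistent estimation, even with independent normal shocks. We also bound the spillover effect when only degrees are known.

**JEL Codes:** C21, C31

## 1 Introduction

Network surveys usually ask each person to name at most a fixed number of contacts. Marray (2025) shows that this can badly bias estimates of spillover effects, and proposes a cheap remedy. When outcomes are linear in neighbours' randomised treatments, researchers can rescale their estimates using aggregate statistics such as the mean number of missing links. They need not know which links are missing, or model how links form.

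Marray extends the approach to the nonlinear social network model $y=\lambda Gy+\beta x+\epsilon$ (Bramoullé et al., 2009; Calvó-Armengol et al., 2009). There, the correction involves the outcomes of unobserved neighbours, and is implemented by treating missing links as evenly spread over unsampled pairs. But unnamed friends are often friends of named ones. One might hope to allow for this by also collecting the number of triangles, or of longer cycles. How much aggregate information is enough?

We answer this question. Call a network statistic *of order $k$* if it counts connected configurations containing $k$ missing links. The mean missing degree has order one, and the clustering coefficient can be computed from statistics of order at most three. Given all statistics of order at most $k$, the smallest worst-case error for $\lambda$ is, up to constants,

$$N^{-1/2}+\theta^k .$$

If people name at most $m$ of at most $\Delta$ friends, and $0\le\lambda\le\bar\lambda<1/\Delta$, then

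$$\kappa=\frac{\bar\lambda(\Delta-m)}{1-\bar\lambda m},\qquad 
\theta=\theta(\kappa)=\begin{cases}\kappa&\text{for directed networks,}\\[2pt] \dfrac{\kappa}{1+\sqrt{1-\kappa^2}}&\text{for undirected networks with $\Delta-m$ even.}\end{cases}\tag{1}$$

So no finite list of such statistics removes the bias. But the bias falls geometrically in the order, and we construct an estimator that achieves the best rate using only counts of walks. Consistency remains impossible for every fixed $k$ when shocks are known to be independent and normal. The ambiguity can be large. In one example where all degrees are known, the data cannot separate a social multiplier of 2.0 from one of 5.7.

Existing corrections for the nonlinear model add information or structure. They use fully observed subsamples or a model of link formation (Chandrasekhar and Lewis, 2016; Boucher and Houndetoungan, 2025), rare or random link errors (Lewbel et al., 2024, 2025), or latent structure that allows imputation (Hayes and Levin, 2026; Sun and Zhang, 2026). Griffith (2022) studies the bias from capped nominations in detail. The closest negative results concern regressions on neighbours' covariates. Yauck (2022) shows a failure of identification under node sampling, then corrects estimates using reported degrees. Tseng (2026) shows a failure under partial aggregated relational data, which one further survey question repairs. To our knowledge, earlier work neither gives a lower bound that survives statistics of every fixed order, nor determines the precision that such statistics allow.

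We borrow several tools. Our moment condition uses recentred treatments (Borusyak and Hull, 2023). Chebyshev approximation of matrix inverses, and the function $\kappa/(1+\sqrt{1-\kappa^2})$, are classical (Golub and Varga, 1961; Demko et al., 1984). Jin et al. (2023) compare cycles of lengths $\ell$ and $2\ell$ to prove lower bounds for estimating graph spectra, and our networks are built on such cycles. Our researcher also sees outcomes, which depend on walks of every length. To show that these do not reveal the difference, we draw on work on shuffled samples (Stam, 1978; Bai and Hsing, 2005; Han and Niles-Weed, 2024; Jiao et al., 2025).

Section 2 presents the estimator, the matching lower bound, and bounds based on degrees. Section 3 treats independent shocks, and Section 4 concludes. All proofs are in the appendix.

## 2 Theory for nonlinear social network models

### 2.1 Setup

There are $N$ individuals on a fixed binary network with adjacency matrix $G$, where $g_{ii}=0$ and $d_i=\sum_jg_{ij}$. Following Marray (2025), write $G=H+B$, where $H$ contains the sampled links and $B$ the missing links. Their row sums are $d_i^H$ and $d_i^B$. Outcomes satisfy

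$$y=\lambda Gy+\beta x+\epsilon .\tag{2}$$

**Assumption 1.** *Fixed choice sampling.* The row and column sums of $G$ are at most $\Delta$. Individual $i$ names $\min(m,d_i)$ of the $j$ with $g_{ij}=1$, where $1\le m<\Delta$. Also $n_H=\sum_{i,j}h_{ij}\ge N/2$. One of the following holds.

- **A** (directed): $h_{ij}=1$ when $i$ names $j$.
- **B** (undirected): $G$ is symmetric, $h_{ij}=1$ when either of $i,j$ names the other, and $\Delta-m$ is even.

Nominations are fixed before treatment and otherwise unrestricted. For instance, people may name their closest friends first. The parity condition is used only for lower bounds.

**Assumption 2.** *Treatment.* The $x_i$ are i.i.d. Bernoulli with known mean $p\in(0,1)$, and $x$ is independent of $\epsilon$.

**Assumption 3.** *Parameters and shocks.* $0\le\lambda\le\bar\lambda$, where $\rho=\bar\lambda\Delta\in(0,1)$. Further, $\beta\ne0$ and $E\|\epsilon\|^2\le\sigma^2\beta^2N$.

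Shocks may contain an intercept and may be correlated between friends. Next, we describe what the researcher can learn about the missing links.

**Definition 1.** A *pattern* is a finite directed multigraph, connected when directions are ignored, whose links are marked as sampled or missing. Its *order* is its number of missing links. Its *aggregate count* is

$$\sum_{\varphi}\ \prod_{(u,v)\text{ sampled}}h_{\varphi(u)\varphi(v)}\prod_{(u,v)\text{ missing}}b_{\varphi(u)\varphi(v)},$$

where $\varphi$ runs over all maps from its nodes to individuals. A *local count* is the same sum with the image of one node, or of both ends of one sampled link, held fixed.

**Example – classroom setting.** A child's number of unnamed friends is a local count of order one. The number of friends she shares with her named best friend is a sum of local counts of order at most two. The number of triangles in the school is a combination of aggregate counts of order at most three.

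Define the minimax risk

$$\mathcal R_{N,k}=\inf_{\hat\lambda}\ \sup\ E|\hat\lambda-\lambda| .$$

The infimum is over functions of $(y,x,H)$ and all local counts of order at most $k$. The supremum is over models satisfying Assumptions 1–3, separately for cases A and B. Define $\mathcal R^{\rm agg}_{N,k}$ in the same way using only aggregate counts, so that $\mathcal R_{N,k}\le\mathcal R^{\rm agg}_{N,k}$. Constants written $C$ may depend on $(m,\Delta,\bar\lambda,p,\sigma)$, but never on $N$ or $k$.

### 2.2 What sampled links reveal

Let $R(t)=(I-tG)^{-1}$ and $\tilde x_j=(x_j-p)/(p(1-p))$. Randomisation gives $E(\tilde x_jy_i)=\beta R_{ij}(\lambda)$. So the effect of treating $j$ on $i$, relative to its effect on $j$, is

$$F_{ij}(\lambda)=\frac{R_{ij}(\lambda)}{R_{jj}(\lambda)} .$$

We call this the *pass-through*. Split each walk from $i$ to $j$ at its first visit to $j$. This shows that $F_{ij}(t)$ sums $t^{\text{length}}$ over walks that first reach $j$ at their last step. Hence, for $0\le t<1/\Delta$,

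$$F_{ij}=t\sum_vg_{iv}F_{vj}\ \ (i\ne j),\qquad 0\le F_{ij}\le F_{jj}=1,\qquad F_{ij}'\ge1\ \text{ if }g_{ij}=1.\tag{3}$$

The bound $F_{ij}\le1$ follows from the first equation because $t\Delta<1$.

Pass-through can be high because $\lambda$ is large, or because many indirect routes join $i$ to $j$. To tell these apart, the researcher must count the routes.

### 2.3 Bias-corrected estimators

The matrix $K(t)=(I-tH)^{-1}$ is observed, and $R=(I-tKB)^{-1}K$. We replace $1/(1-z)$ with a polynomial of degree $k$:

$$\pi_k(z)=\sum_{q=0}^kz^q\quad\text{(directed)},\qquad 
\pi_k(z)=\frac{1+2\sum_{q=1}^k\theta^qT_q(z/\kappa)}{\sqrt{1-\kappa^2}}\quad\text{(undirected)},$$

where $T_q$ is the Chebyshev polynomial of the first kind. Set

$$R^{(k)}(t)=\pi_k(tKB)K,\qquad F^{(k)}_{ij}=\frac{R^{(k)}_{ij}}{\max(1,R^{(k)}_{jj})}.$$

Each entry of $R^{(k)}$ is a weighted count of walks with at most $k$ missing links. So when $h_{ij}=1$, local counts of order at most $k$ determine $F^{(k)}_{ij}$. Let $\hat\lambda_k$ be the smallest minimiser over $[0,\bar\lambda]$ of $|\Psi_k(t)|$, where

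$$\Psi_k(t)=\frac1{n_H}\sum_{i,j}h_{ij}\tilde x_j\big(y_i-F^{(k)}_{ij}(t)\,y_j\big).\tag{4}$$

With only aggregate counts, we pool across sampled links. Define

$$U=\frac1{n_H}\sum_{i,j}h_{ij}R_{ij},\qquad V=\frac1{n_H}\sum_{i,j}h_{ij}R_{jj},\qquad \bar F=\frac UV,$$

and define $U^{(k)},V^{(k)}$ likewise from $R^{(k)}$. The *pooled estimator* replaces every $F^{(k)}_{ij}$ in (4) by $U^{(k)}/\max(1,V^{(k)})$.

**Proposition 1.** Under Assumptions 1–3,

$$E|\hat\lambda_k-\lambda|\le C\,(N^{-1/2}+\theta^k).$$

If $\rho<\sqrt\Delta/(1+\sqrt\Delta)$, the same holds for the pooled estimator.

The proof also covers $k=\infty$. So, under the condition on $\rho$, a data provider who holds the whole network can enable root-$N$ estimation by publishing the single curve $\bar F$.

### 2.4 No correction does better

Could other statistics, or other features of the outcomes, improve this rate? To show that they cannot, we use networks in which everyone reaches the cap and named friends form closed groups.

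Call a network *homogeneous* if its sampled links form disjoint cliques of size $m+1$ covering all individuals, and every bijection from one clique to another, or to itself, extends to an automorphism of $(H,B)$. In such a network, $R_{ii}$ is the same for everyone and pass-through is the same on every sampled link. By *random labelling*, we mean permuting the cliques uniformly at random. This leaves $H$ unchanged.

**Proposition 2.** Take two homogeneous networks $G_1,G_2$ that satisfy Assumption 1 with the same $H$. Suppose they have the same pass-through at $\lambda_1,\lambda_2\in[0,\bar\lambda]$ respectively. Let $R_a=(I-\lambda_aG_a)^{-1}$ and $\beta_a=1/(R_a)_{ii}$. There is a constant $C_0$, depending only on $(m,\rho,p)$, with the following property. For every $\varsigma\ge C_0$, the two models can be given shocks satisfying Assumption 2 and $E\|\epsilon\|^2\le C_0\varsigma^2N$ such that, under random labelling, their laws of $(x,y)$ are within total variation distance $C_0/\varsigma$.

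The distance does not grow with the sample size. In the appendix, we construct homogeneous networks that share all counts of order at most $k$, and that reach the same pass-through at values of $\lambda$ a distance of order $\theta^k$ apart. This gives our main result.

**Theorem 1.** Consider either case of Assumption 1. There are $\sigma_0$ and $N_0$, depending only on $(m,\Delta,\bar\lambda,p)$, such that for $\sigma\ge\sigma_0$, all $N\ge N_0$ and all $k\ge1$,

$$C^{-1}(N^{-1/2}+\theta^k)\ \le\ \mathcal R_{N,k}\ \le\ C\,(N^{-1/2}+\theta^k),$$

with $\theta$ given by (1). The lower bound always holds for $\mathcal R^{\rm agg}_{N,k}$, and the upper bound does when $\rho<\sqrt\Delta/(1+\sqrt\Delta)$.

In particular, the risk is $O(N^{-1/2})$ if and only if

$$k\ \ge\ \frac{\log N}{2\log(1/\theta)}-O(1).$$

**Example – classroom setting.** Children name five of at most fifteen friends, and $\bar\lambda=0.05$. Then $\rho=0.75$, so the pooled estimator applies. For directed friendships $\theta=2/3$, and a tenfold reduction in $\theta^k$ takes about 5.7 further orders. For mutual friendships $\theta\approx0.38$, and it takes about 2.4. If children name only one friend, these values of $\theta$ rise only to $0.74$ and $0.44$.

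### 2.5 Robustness

Often the researcher knows only degrees. They can still estimate the pooled pass-through $f=\bar F(\lambda)$ by

$$\hat f=\frac{\sum_{i,j}h_{ij}\tilde x_jy_i}{\sum_{i,j}h_{ij}\tilde x_jy_j},$$

and use it to bound the spillover effect.

**Proposition 3.** Suppose Assumptions 1-B, 2 and 3 hold, and all degrees are at least $\underline d\ge1$. Then $\hat f-f=O_p(N^{-1/2})$, and

$$\frac f{1+(\Delta-1)f}\ \le\ \lambda\ \le\ \min\Big\{\frac f{1+(\underline d-1)f^2},\ \frac1\Delta\Big\}.\tag{5}$$

For $m=1$ and $\underline d=\Delta$, neither endpoint can be improved. Precisely, fix $f\in(0,1)$ and $e>0$. For suitable $\bar\lambda$ and $\sigma$, and arbitrarily large $N$, there are two models with this $f$, the same $H$ and the same degrees. Their values of $\lambda$ are within $e$ of the two endpoints, and under random labelling their data are within total variation distance $e$.

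The lower endpoint arises when all of a person's friends know each other. The upper endpoint arises when the network has no short cycles.

**Example – classroom setting.** Every child has eleven friends and names one. If $f=0.08$, the social multiplier $1/(1-11\lambda)$ lies between $1.96$ and $5.78$. If $f=0.1$, it is at least $2.22$ and has no finite upper bound.

## 3 Extension – independent shocks

The lower bound in Theorem 1 uses correlated shocks. If shocks are known to be independent, the covariance of friends' outcomes gives a second equation for $\lambda$. This does not restore consistency.

**Theorem 2.** Fix $k\ge1$ and $1\le m<\Delta$ with $\Delta-m$ even. There are parameters $(\lambda_a,\beta_a,\sigma_a)$, $a=1,2$, with $0<\lambda_1<\lambda_2<1/\Delta$ and $\beta_a,\sigma_a>0$, and two sequences of networks satisfying Assumption 1-B, such that:

1. the networks have the same $H$ and the same local counts of order at most $k$;
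2. if $x\sim N(0,I)$ and $\epsilon\sim N(0,\sigma_a^2I)$ are independent, the two laws of $(x,y)$ under random labelling are mutually contiguous.

Hence no estimator based on $(y,x,H)$ and counts of order at most $k$ is consistent along every sequence of networks in this model.

The proof traces out the pairs $(\lambda_1,\lambda_2)$ that give equal pass-through. Along this curve, outcome correlations agree exactly where a certain smooth function is stationary. We show that this function has an interior minimum. The resulting parameters depend on $k$, so Theorem 2 does not give a rate for a fixed $\bar\lambda$.

## 4 Conclusion

When spillovers feed back through outcomes, no fixed order of network statistics corrects for fixed choice sampling. Each further order reduces the worst-case bias at the geometric rate $\theta$, and counts of walks achieve that rate. Consistent corrections based on degrees must therefore rest on further restrictions on the network or the sampling rule.

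Our lower bounds are worst-case results, and use sampled networks that split into small groups. We leave open whether a well-connected sampled network allows a better rate, what the exact rate is under independent shocks, and whether aggregate counts match local counts when $\rho$ is close to one.

## Appendix

For $t\le\bar\lambda$, the matrices $R(t)$ and $K(t)$ are nonnegative. Their row sums, column sums and operator norms are at most $1/(1-\rho)$.

### A1 Proof of Proposition 1

**Step 1: approximation.** If $d_i^B>0$, then $d_i^H\ge m$. The ratio $t(\Delta-d)/(1-td)$ decreases in $d$ and increases in $t$. So for all $i$ and $t\le\bar\lambda$,

$$td_i^B\le\kappa\,(1-td_i^H).\tag{A-1}$$

In the directed case, this says $tB\mathbf 1\le\kappa(I-tH)\mathbf 1$. Multiplying by $K$ gives $tKB\mathbf 1\le\kappa\mathbf 1$. So every entry of $R-R^{(k)}=\sum_{q>k}(tKB)^qK$ is at most $C\kappa^k$.

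In the undirected case, (A-1) gives, for every vector $v$,

$$t|v'Bv|\le\sum_itd_i^Bv_i^2\le\kappa\sum_i(1-td_i^H)v_i^2\le\kappa\,v'(I-tH)v .$$

Thus the symmetric matrix $S=tK^{1/2}BK^{1/2}$ has spectrum in $[-\kappa,\kappa]$. The Poisson kernel identity

$$\frac1{1-\kappa\cos w}=\frac{1+2\sum_{q\ge1}\theta^q\cos qw}{\sqrt{1-\kappa^2}}\tag{A-2}$$

shows that $|\pi_k(z)-(1-z)^{-1}|\le C\theta^k$ on this interval. Since $R-R^{(k)}=K^{1/2}[(I-S)^{-1}-\pi_k(S)]K^{1/2}$, its entries are again at most $C\theta^k$ in absolute value.

In both cases, $R_{jj}\ge1$ and $F_{ij}\le1$ give

$$|F_{ij}^{(k)}-F_{ij}|\le|R_{ij}^{(k)}-R_{ij}|+|R_{jj}^{(k)}-R_{jj}|\le C\theta^k.\tag{A-3}$$

**Step 2: the population moment.** Let $\Psi$ be (4) with the exact $F_{ij}$. Then

$$\bar\Psi(t):=E\Psi(t)=\frac\beta{n_H}\sum_{i,j}h_{ij}R_{jj}(\lambda)\big(F_{ij}(\lambda)-F_{ij}(t)\big).$$

So $\bar\Psi(\lambda)=0$, and $|\bar\Psi(t)|\ge|\beta||t-\lambda|$ by (3). By the definition of $\hat\lambda_k$,

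$$|\beta|\,|\hat\lambda_k-\lambda|\le2\sup_t|\Psi_k(t)-\bar\Psi(t)|.\tag{A-4}$$

**Step 3: sampling error.** For a fixed matrix $A$, we have $\tilde x'Ay=\beta\tilde x'AR(\lambda)x+\tilde x'AR(\lambda)\epsilon$. The first term is a linear plus a quadratic form in independent, bounded, centred variables. The second has mean zero given $\epsilon$. Therefore $\operatorname{Var}(\tilde x'Ay)\le C\beta^2N\|A\|^2$.

Both $\Psi(0)$ and $\Psi'(t)$ have the form $\tilde x'Ay/n_H$ with $\|A\|\le C$, since $0\le F'_{ij}\le\Delta/(1-\rho)^2$. Hence

$$E\sup_t|\Psi-\bar\Psi|\le E|\Psi(0)-\bar\Psi(0)|+\int_0^{\bar\lambda}E|\Psi'-\bar\Psi'|\,dt\le C|\beta|N^{-1/2}.$$

By (A-3) and $E\|y\|^2\le C\beta^2N$, we also have $E\sup_t|\Psi_k-\Psi|\le C|\beta|\theta^k$. Now (A-4) proves the first claim.

**Step 4: pooling.** The bound (A-3) and Step 3 apply equally to $\bar F$. The population moment becomes $\beta V(\lambda)(\bar F(\lambda)-\bar F(t))$ with $V\ge1$. So it suffices to bound $\bar F'$ away from zero.

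The series $U(t)=t+\cdots$ has nonnegative coefficients, so $U'\ge U/t\ge1$. Write $V=1+\sum_{n\ge2}v_nt^n$, where $0\le v_n\le\Delta^{n-1}$. Then

$$V-tV'=1-\sum_{n\ge2}(n-1)v_nt^n\ge1-\frac{\rho^2}{\Delta(1-\rho)^2}>0$$

under the condition on $\rho$. Since $V\le1/(1-\rho)$,

$$\bar F'\ge\frac{(U/t)(V-tV')}{V^2}\ge(1-\rho)^2-\frac{\rho^2}\Delta>0.\qquad\blacksquare$$

### A2 Proof of Proposition 2

In this proof, $C$ depends only on $(m,\rho,p)$.

**Step 1: matching the law of one clique.** Let $f$ be the common pass-through. Then $\beta_aR_a=I+fH+O_a$, where $O_a\ge0$ vanishes within cliques and has row and column sums at most $1/(1-\rho)$.

Let $x^*$ be a copy of $x$, and let $\xi$ have i.i.d. Laplace entries with scale $\varsigma\ge1$. Take $x,x^*,\xi$ independent. In model 1, set

$$\epsilon=(I-\lambda_1G_1)(O_2x^*+\xi).$$

These shocks are independent of $x$, and $E\|\epsilon\|^2\le C\varsigma^2N$. The *residual* $y-(I+fH)x$ equals $u+\xi$, where $u=O_1x+O_2x^*$. In model 2, exchange the indices 1 and 2.

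For a clique $c$, the subvector $u_c$ is bounded by $C$ and independent of $x_c$. By homogeneity, its law is the same for every $c$ and in both models.

Let $q_w$ be the density of $w+\xi_c$, and let $\nu=Eq_{u_c}$. Let $Q$ be the law under which treatments are i.i.d. Bernoulli and, independently, the cliques' residuals are i.i.d. with density $\nu$. Let $P$ be the law of either model under random labelling. We show that $\mathrm{KL}(P\|Q)\le C/\varsigma^2$. Since $Q$ is the same for both models, Pinsker's inequality and the triangle inequality then finish the proof.

**Step 2: reduction to sampling without replacement.** Put $\phi_w=2(q_w/\nu-1)$. We have $|\log q_w-\log q_{w'}|\le\|w-w'\|_1/\varsigma$. So for large $\varsigma$, and $w,w'$ in the support of $u_c$, the following hold pointwise:

$$|\phi_w|\le C/\varsigma\le1,\qquad|\phi_w-\phi_{w'}|\le C\|w-w'\|_1/\varsigma,\qquad E\phi_{u_c}=0.\tag{A-5}$$

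Also $q_w=\frac12\nu+\frac12(1+\phi_w)\nu$. We may therefore generate residuals by tossing a fair coin at each position in the shuffled list of cliques. On tails, draw from $\nu$. On heads, draw from $(1+\phi_{u_c})\nu$, where $c$ is the clique in that position.

Condition on $(x,x^*)$, the shuffled list of treatment vectors, and the coins. For $\tau\in\{0,1\}^{m+1}$, let $n_\tau$ be the number of cliques with $x_c=\tau$. These fill the positions of type $\tau$ in uniformly random order, independently across types. Let $J_\tau$ be the number of heads among those positions. Let $\bar\phi_{\tau,j}$ be the mean of $\phi_{u_c}$ over the $n_\tau-j$ cliques of type $\tau$ that are not in the first $j$ heads positions.

Given the cliques in those $j$ positions, the next heads residual has density $(1+\bar\phi_{\tau,j})\nu$. The chain rule, convexity of KL, and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P\|Q)\le\sum_\tau E\sum_{j=0}^{J_\tau-1}\|\bar\phi_{\tau,j}\|^2,$$

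where norms are in $L^2(\nu)$.

Let $S_\tau=\sum_c\mathbf 1\{x_c=\tau\}\phi_{u_c}$. Since $\bar\phi_{\tau,j}$ is the mean of a simple random sample, its conditional second moment is at most $\|S_\tau\|^2/n_\tau^2+C\varsigma^{-2}/(n_\tau-j)$. Therefore, with $0/0=0$,

$$\mathrm{KL}(P\|Q)\le\sum_\tau E\Big[\frac{\|S_\tau\|^2}{n_\tau}+\frac C{\varsigma^2}\,\frac{J_\tau}{n_\tau-J_\tau+1}\Big].\tag{A-6}$$

**Step 3: bounding the two terms.** If $J\sim\mathrm{Bin}(n,1/2)$, then $E[J/(n-J+1)]=2^{-n}\sum_{j=1}^n\binom n{j-1}\le1$. This bounds the second term.

For the first, $ES_\tau=0$ because $u_c$ is independent of $x_c$. Changing one coordinate of $(x,x^*)$ changes at most one indicator in $S_\tau$, and changes $u$ by at most $1/(1-\rho)$ in $\ell_1$ norm. By (A-5), it changes $S_\tau$ by at most $C/\varsigma$ pointwise. The Efron–Stein inequality, integrated against $\nu$, gives $E\|S_\tau\|^2\le CN/\varsigma^2$.

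Since $En_\tau\ge N/C$, the event $n_\tau\ge En_\tau/2$ contributes at most $C/\varsigma^2$. Its complement has probability at most $C/N$ by Chebyshev's inequality, and always $\|S_\tau\|^2/n_\tau\le CN/\varsigma^2$. So (A-6) is at most $C/\varsigma^2$. $\blacksquare$

### A3 Proof of Theorem 1

The upper bounds are Proposition 1. We prove the lower bound.

**Step 1: the networks.** Let $s=\Delta-m$ in the directed case and $s=(\Delta-m)/2$ in the undirected case. For $\ell\ge3$, define a network $G_\ell$ on individuals

$$(n,v,i)\in\mathbb Z_\ell\times\{1,\dots,s\}\times\{0,\dots,m\},$$

and call $n$ the layer. Sampled links join individuals with the same $(n,v)$. Missing links go from $(n,v,i)$ to every $(n+1,v',i)$, and in the undirected case also to every $(n-1,v',i)$. All row and column sums equal $\Delta$, and each individual names the $m$ others in their clique. Any disjoint union of copies of $G_\ell$ is homogeneous.

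If $\ell>k$, the local counts of order at most $k$ do not depend on $\ell$. To see this, take a link-preserving map from a pattern into $G_\ell$. Around any cycle of the pattern, ignoring directions, the net change of layer is a multiple of $\ell$ and at most $k$ in absolute value. It is therefore zero. Once a lift of the fixed node is chosen, the map lifts uniquely to the same construction with $\mathbb Z$ in place of $\mathbb Z_\ell$. Conversely, every map into that network projects to $G_\ell$. So the counts equal those in the infinite network.

**Step 2: pass-through.** For $0<t<1/\Delta$, put

$$z_+=\frac{t(\Delta-m)}{1-mt},\qquad z_-=\frac{t(\Delta-m)}{1+t},\qquad 0<z_-<z_+<1.$$

Let $\psi_\ell(z)$ be the generating function of the return probabilities of the random walk along missing links. Then $\psi_\ell=(s-1+g_\ell)/s$, where $g_\ell$ is the same function for the walk on layers. With $\omega=\theta(z)^\ell$,

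$$g_\ell(z)=\frac1{1-\omega}\quad\text{(directed)},\qquad g_\ell(z)=\frac{1+\omega}{(1-\omega)\sqrt{1-z^2}}\quad\text{(undirected)}.$$

The second formula follows by averaging (A-2) over $w=2\pi j/\ell$, $0\le j<\ell$. Hence $\psi_\ell/\psi_{2\ell}=1+\delta_\ell$, where, in the two cases,

$$\delta_\ell(z)=\frac\omega{(s-1)(1-\omega^2)+1},\qquad\delta_\ell(z)=\frac{2\omega}{(s-1)\sqrt{1-z^2}\,(1-\omega^2)+1+\omega^2}.\tag{A-7}$$

Dividing numerator and denominator by $\omega$ shows that both are strictly increasing in $z$.

The matrix $H$ acts only on the coordinate $i$, and $B$ only on $(n,v)$. Within a clique, $H$ has eigenvalue $m$ on constant vectors and $-1$ on their orthogonal complement. So a clique's diagonal block of $R(t)$ has eigenvalues

$$a_\ell^+=R_{ii}+mR_{ij}=\frac{\psi_\ell(z_+)}{1-mt},\qquad a_\ell^-=R_{ii}-R_{ij}=\frac{\psi_\ell(z_-)}{1+t}.$$

Write $F_\ell$ for the pass-through, and define

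$$r_\ell=\log\frac{a_\ell^+}{a_\ell^-}=\log\frac{1+mF_\ell}{1-F_\ell}.$$

Equal values of $r$ mean equal pass-through, and

$$r_\ell(t)-r_{2\ell}(t)=\log\frac{1+\delta_\ell(z_+)}{1+\delta_\ell(z_-)}>0.\tag{A-8}$$

At $t=\bar\lambda$ we have $z_+=\kappa$. By (A-7) and $\theta(z_-)<\theta$, the ratio of (A-8) to $\theta^\ell$ then has a positive finite limit as $\ell\to\infty$. So (A-8) lies between $C^{-1}\theta^\ell$ and $C\theta^\ell$ for all $\ell\ge3$.

We have $r_\ell(0)=0$, and $r_\ell'\ge1$ by (3). The series $\psi_\ell$ has constant term one and coefficients in $[0,1]$. So $a_\ell^\pm$ and $r_\ell$ have derivatives bounded by $C$ on $[0,\bar\lambda]$. Take $\lambda_2=\bar\lambda$, and let $\lambda_1$ solve $r_\ell(\lambda_1)=r_{2\ell}(\lambda_2)$. Then

$$C^{-1}\theta^\ell\le\lambda_2-\lambda_1\le C\theta^\ell.\tag{A-9}$$

Define $\beta_1,\beta_2$ as in Proposition 2. Since $R_{ii}=(a^++ma^-)/(m+1)$, (A-7) and (A-9) give $|\beta_1-\beta_2|\le C\theta^\ell$. Also $\beta_1,\beta_2\ge1-\rho$.

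**Step 3: the case $\theta^k>N^{-1/2}$.** Take $\ell=k+2$, and let $M=2\ell s(m+1)$ be the size of $G_{2\ell}$. Here $k=O(\log N)$, so $M\le N/2$ for $N\ge N_0$. Model 1 has $2\lfloor N/M\rfloor$ copies of $G_\ell$. Model 2 has $\lfloor N/M\rfloor$ copies of $G_{2\ell}$. Give them the shocks from Proposition 2.

Fewer than $M$ individuals remain. Make them isolated, with independent $N(0,\varsigma^2)$ shocks. The KL divergence between the two laws of their data is at most $M(\beta_1-\beta_2)^2/\varsigma^2$, and $M\theta^{2\ell}$ is bounded in $\ell$.

So we can choose $\varsigma$, depending only on $(m,\Delta,\bar\lambda,p)$, such that the full data under random labelling are within total variation distance $1/2$. For a suitable $\sigma_0$, every labelling of either model satisfies Assumptions 1–3. By Step 1, all labellings of both models have the same $H$ and the same local counts of order at most $k$. For any estimator, therefore,

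$$E_1|\hat\lambda-\lambda_1|+E_2|\hat\lambda-\lambda_2|\ge\tfrac12(\lambda_2-\lambda_1)\ge C^{-1}\theta^k .$$

The worst-case risk is at least the average over labellings, so $\mathcal R_{N,k}\ge C^{-1}\theta^k$.

**Step 4: the case $\theta^k\le N^{-1/2}$.** Take a fully observed network of $\lfloor N/2\rfloor$ mutual pairs, with $\beta=1$ and independent standard normal shocks. We may assume $\sigma_0\ge1$. The KL divergence between the models at $\lambda=0$ and $\lambda=t$ is at most $CNt^2$. The same two-point argument, with $t$ a small multiple of $N^{-1/2}$, gives $\mathcal R_{N,k}\ge C^{-1}N^{-1/2}$. $\blacksquare$

### A4 Proof of Proposition 3

Divided by $n_H$, the numerator and denominator of $\hat f$ have means $\beta U(\lambda)$ and $\beta V(\lambda)$. The variance bound in A1 and $V\ge1$ give $\hat f-f=O_p(N^{-1/2})$. Note that $f$ is a weighted average of $F_{ij}(\lambda)$ over sampled links.

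**Lower endpoint.** Let $F^*=\max_{i\ne j}F_{ij}(\lambda)$. By (3), $F^*\le\lambda(1+(\Delta-1)F^*)$. Since $f\le F^*$, the first inequality in (5) follows.

**Upper endpoint.** Assume $\lambda>0$, as otherwise the claim is trivial. The convex function $\zeta(w)=\lambda(1+(\underline d-1)w^2)-w$ is positive at 0 and negative at 1. So it has one root $w\in(0,1)$, and $\zeta\le0$ on $[w,1]$.

Fix $j$, and set $\chi(v)=w^{\operatorname{dist}(v,j)}$ on its component. An individual $v$ at distance $n\ge1$ has one neighbour at distance $n-1$, and at least $\underline d-1$ others at distance at most $n+1$. Hence

$$\lambda\sum_ug_{vu}\chi(u)\ge\lambda w^{n-1}\big(1+(\underline d-1)w^2\big)=\chi(v).$$

Let $D=\max_v(\chi(v)-F_{vj})$. The difference is zero at $j$. If $D>0$, then (3) gives $D\le\lambda\Delta D<D$, a contradiction. So $F_{ij}\ge w$ on every link. Thus $f\in[w,1]$ and $\zeta(f)\le0$. Together with $\lambda<1/\Delta$, this is the second inequality.

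**Sharpness.** Here $\Delta\ge3$ is odd. The complete graph on $\Delta+1$ individuals, with a perfect matching as $H$, is homogeneous. By (3), its pass-through is $\lambda/(1-(\Delta-1)\lambda)$, which equals $f$ at the lower endpoint.

The free product of $\Delta$ groups of order two is residually finite. So it has finite quotients whose Cayley graphs are $\Delta$-regular with arbitrarily large girth. Let $H$ consist of the links of the first generator. Left multiplication shows that these networks are homogeneous.

On each, pass-through rises continuously from 0 to 1 as $t$ goes from 0 to $1/\Delta$, by recurrence of the random walk on a finite graph. So it equals $f$ at a unique $t$. As the girth grows, pass-through converges pointwise on $[0,1/\Delta)$ to its value on the regular tree, because the series agree to increasing order and their terms are dominated by $(t\Delta)^n$. The tree value $w(t)$ solves $w=t(1+(\Delta-1)w^2)$, and rises strictly from 0 to $1/(\Delta-1)$. So the solutions $t$ converge to the upper endpoint of (5).

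Take disjoint copies to equalise the sizes of the two networks, and apply Proposition 2 with $\varsigma$ large. $\blacksquare$

### A5 Proof of Theorem 2

Use the undirected networks $G_\ell$ and $G_{2\ell}$ with $\ell=k+2$. Claim 1 follows from Step 1 of A3.

**Step 1: matching the law of one clique.** The data are centred and jointly normal, with $\operatorname{Cov}(y,x)=\beta_aR_a$ and $\operatorname{Var}(y)=(\beta_a^2+\sigma_a^2)R_a^2$. It suffices to find $\lambda_1<\lambda_2$ at which the networks agree on both $R_{ij}/R_{ii}$ and $(R^2)_{ij}/(R^2)_{ii}$ for sampled links. We can then set $\beta_a=1/(R_a)_{ii}$, and choose $\sigma_a>0$ to give $y_i$ the same variance in both models.

As $t\to1/\Delta$, $a_\ell^+$ diverges while $a_\ell^-$ stays bounded. So, by (3), $F_\ell$ is a smooth increasing bijection from $(0,1/\Delta)$ to $(0,1)$ with smooth inverse. For $f\in(0,1)$, let $\lambda_1=F_\ell^{-1}(f)$ and $\lambda_2=F_{2\ell}^{-1}(f)$. By (A-8), $\lambda_1<\lambda_2$.

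In either network, let $W=tR_{ii}=ta^-/(1-f)$, so that $tR_{ij}=fW$. Since $R^2=\frac d{dt}(tR)$,

$$\frac{(R^2)_{ij}}{(R^2)_{ii}}=f+\Big(\frac{d\log W}{df}\Big)^{-1}.$$

The second ratios therefore agree at any stationary point of

$$\Gamma(f)=\log\frac{\lambda_1a_\ell^-(\lambda_1)}{\lambda_2a_{2\ell}^-(\lambda_2)} .$$

As $f\to1$, both $\lambda_a$ tend to $1/\Delta$. So $\Gamma$ tends to $\log\big(1+\delta_\ell(\frac{\Delta-m}{\Delta+1})\big)>0$.

Now let $f\to0$. Evaluate $z_\pm$ at $t=\lambda_2$, and write $\delta=\delta_\ell(z_-)$. By (A-7), $\delta_\ell(z)$ is a positive constant times $z^\ell(1+O(z^2))$. Also $z_+/z_-=1+(m+1)\lambda_2+O(\lambda_2^2)$. So (A-8) gives

$$r_\ell(\lambda_2)-r_\ell(\lambda_1)=r_\ell(\lambda_2)-r_{2\ell}(\lambda_2)\sim\ell(m+1)\lambda_2\delta .$$

Since $r_\ell'(0)=m+1$, we obtain $\lambda_2-\lambda_1\sim\ell\lambda_2\delta$. It follows that

$$\Gamma=\log(1+\delta)-\log\frac{\lambda_2a_\ell^-(\lambda_2)}{\lambda_1a_\ell^-(\lambda_1)}\sim(1-\ell)\,\delta .$$

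Thus $\Gamma$ tends to zero from below as $f\to0$, and has a positive limit as $f\to1$. It has an interior minimum, which supplies $\lambda_1$ and $\lambda_2$.

**Step 2: two shuffled samples.** Let $(X,Y)$ be a nondegenerate normal vector. By canonical correlations and Mehler's formula, its density relative to the product of its marginals has the expansion $1+\sum_{j\ge1}\mu_j\varphi_j(X)\chi_j(Y)$. Here $(\varphi_j)$ and $(\chi_j)$ are centred orthonormal systems, $1>\mu_1\ge\mu_2\ge\dots\ge0$, and $\sum_j\mu_j^2<\infty$.

Let $P_n$ be the law of $n$ independent pairs after the $Y$'s are shuffled. Let $Q_n$ be the law with the two samples independent, and $L_n=dP_n/dQ_n$. Under the conditions just stated on $(\mu_j)$,

$$E_{Q_n}L_n^2\to\Pi_\infty<\infty,\qquad\text{where }\Pi_r=\prod_{j\le r}(1-\mu_j^2)^{-1}$$

(Bai and Hsing, 2005, Theorem 1; for general spaces, Jiao et al., 2025, Corollary 1). So $P_n$ is contiguous to $Q_n$. We also need the converse. It is closely related to the limit law in Harchaoui et al. (2024), and we give a direct argument.

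Let $Z_n$ collect $n^{-1/2}\sum_i\varphi_j(X_i)$ and $n^{-1/2}\sum_i\chi_j(Y_i)$ for $j\le r$. Under $Q_n$, it converges to the standard normal law $\gamma$. Under $P_n$, it converges to the law of $r$ independent standard normal pairs with correlations $\mu_j$. Let $\Lambda_r$ be the density of this law relative to $\gamma$. Direct calculation gives

$$\int\Lambda_r^2\,d\gamma=\Pi_r,\qquad-\int\log\Lambda_r\,d\gamma\le\sum_j\frac{\mu_j^2}{1-\mu_j^2}.$$

Since $\int\log^+\Lambda_r\,d\gamma\le1$, Markov's inequality gives $\gamma(\Lambda_r\le e)\le C_1/\log(1/e)$ for any small $e>0$, with $C_1$ independent of $r$.

Put $g=\min(\Lambda_r,M)$ for $M>1$. This function is bounded and continuous, so

$$E_{Q_n}\big(L_n-g(Z_n)\big)^2\to\Pi_\infty-\Pi_r+\int(\Lambda_r-g)^2d\gamma .$$

The limit can be made arbitrarily small by taking $r$, then $M$, large. Hence $\limsup_nQ_n(L_n\le e/2)\le C_1/\log(1/e)$. For any events $A_n$,

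$$Q_n(A_n)\le Q_n(L_n\le e/2)+2P_n(A_n)/e .$$

So $P_n(A_n)\to0$ implies $Q_n(A_n)\to0$, and the two sequences are mutually contiguous.

**Step 3: the full data.** Call two copies of $G_\ell$, or one copy of $G_{2\ell}$, a unit. Each unit has $L=2\ell s$ cliques. Their data $(D_1,\dots,D_L)$, where $D_c=(x_c,y_c)$, form a nondegenerate normal vector.

Take $n$ independent units. Let $P^{(j)}_n$ be the law of the shuffled list of all $nL$ cliques when, in every unit, $(D_1,\dots,D_j)$ keeps its joint law and the remaining cliques are drawn independently from their marginal law.

Apply Step 2 with $X=(D_1,\dots,D_{j-1})$ and $Y=D_j$. Appending the remaining independent cliques and shuffling everything turns $P_n$ into $P_n^{(j)}$, and $Q_n$ into $P_n^{(j-1)}$. A common randomisation preserves mutual contiguity. By transitivity, the actual law $P_n^{(L)}$ is mutually contiguous with $P_n^{(1)}$. By Step 1, $P_n^{(1)}$ is the same in both models. This proves claim 2.

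Finally, suppose an estimator were consistent along every sequence of networks. It would be consistent along the worst labelling at each sample size, and hence under random labelling in both models. Contiguity would then make it converge to both $\lambda_1$ and $\lambda_2$ under model 1, which is impossible. $\blacksquare$
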